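\documentclass[10pt]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{Theorem}{Theorem}\newtheorem{Lemma}{Lemma}\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}\newtheorem{Definition}{Definition}\newtheorem{Remark}{Remark}\newtheorem{Case}{Case}

\newcommand{\ER}{\mathcal{ER}}\newcommand{\ENR}{\mathcal{ENR}}
\newcommand{\Coh}{\operatorname{Coh}}\newcommand{\dist}{\operatorname{dist}}\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ii}{\mathbf i}\newcommand{\ee}{{\rm e}}

\begin{document}

\title{Eigenvalue distribution of preconditioned non-Hermitian multilevel block Toeplitz matrices: a short proof via Hadamard's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Donatelli, Garoni, Mazza, Serra-Capizzano and Sesana. Let $f,g$ be essentially bounded functions on $(-\pi,\pi)^k$ with values in the complex $s\times s$ matrices, and let $T_n(f),T_n(g)$ be the corresponding multilevel block Toeplitz matrices. Suppose that $0$ lies outside the convex hull of the essential numerical range of $g$, and that the essential range of $g^{-1}f$ has empty interior and connected complement. The theorem asserts that the eigenvalues of $T_n^{-1}(g)T_n(f)$ are asymptotically distributed as those of $g^{-1}f$. We derive it from a single upper bound on the characteristic polynomial, which comes from Hadamard's inequality in a Fourier basis. The maximum principle and an integration over the radii of concentric circles then identify the limit. The proof does not use Mergelyan's theorem, traces of powers, singular value distributions or the theory of Generalized Locally Toeplitz sequences.
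\end{abstract}

\section{Introduction}\label{sec1}

Write $\mathcal M_s$ for the complex $s\times s$ matrices, $I_k$ for the cube $(-\pi,\pi)^k$, and $m$ for the Lebesgue measure on $I_k$ divided by $(2\pi)^k$. The space $L^\infty(k,s)$ consists of the measurable, essentially bounded functions $I_k\to\mathcal M_s$. To a symbol $f\in L^\infty(k,s)$ one attaches its Fourier coefficients and its multilevel block Toeplitz matrices,
\[
\widehat f_j:=\int_{I_k}f(x)\,\ee^{-\ii\langle j,x\rangle}\,dm(x)\quad(j\in\mathbb Z^k),\qquad
T_n(f):=\bigl[\widehat f_{i-j}\bigr]_{i,j=e}^n\quad(n\in\mathbb N^k),
\]
where $\ii^2=-1$ and $e:=(1,\ldots,1)$. The order of $T_n(f)$ is $s\widehat n$, with $\widehat n:=n_1\cdots n_k$.

When a linear system with matrix $T_n(f)$ is preconditioned by $T_n(g)$, one wants to know where the eigenvalues of $T_n^{-1}(g)T_n(f)$ lie for large $n$. For non-Hermitian symbols they need not follow $g^{-1}f$, even if $g=1$. Tilli \cite{Tilli} proved that they do in the scalar case with $g=1$, when the essential range of $f$ has empty interior and connected complement. Donatelli, Neytcheva and Serra-Capizzano \cite{DNS} extended this to matrix-valued symbols. The preconditioned version, Theorem \ref{main} below, is due to Donatelli, Garoni, Mazza, Serra-Capizzano and Sesana \cite[Theorem 5]{DGMSS}. Their proof checks the hypotheses of a criterion from \cite{DNS}, which rests on Mergelyan's approximation theorem. This requires the limiting traces of all powers of $T_n^{-1}(g)T_n(f)$, obtained through Ces\`aro sums and rank estimates. It also requires the singular value distribution of all polynomials in this matrix, which is taken from the theory of Generalized Locally Toeplitz (GLT) sequences \cite{GLT}.

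We prove the same statement without any of these tools, in three steps.
\begin{itemize}
\item By Parseval's identity, $T_n^{-1}(g)T_n(f)$ acts on the Fourier vectors of frequency $x$ as the $s\times s$ matrix $g^{-1}(x)f(x)$, up to an error that is small on average (Proposition \ref{fourier}).
\item By Hadamard's inequality, this gives an upper bound for the characteristic polynomial outside the essential range of $g^{-1}f$ (Proposition \ref{hadamard}).
\item Under the topological hypotheses, only one probability measure is compatible with that bound (Lemma \ref{unique}). Thus no lower bound for a determinant has to be proved.
\end{itemize}
Beyond basic linear algebra and measure theory, we quote only the textbook facts on logarithmic potentials listed in Section \ref{spec}.

Each step has precedents. The approximate diagonalization of Toeplitz matrices by Fourier matrices is classical; see \cite{Tyrt}, and \cite{Barbarino} for a GLT version. The study of Toeplitz eigenvalues through determinants and potentials goes back to Hirschman \cite{Hirschman} and Widom \cite{Widom}. For scalar banded locally Toeplitz matrices, Shapiro \cite[Theorem 1.3]{Shapiro} recently used transfer matrices to bound the potential of every limiting eigenvalue distribution by that of a reference measure, and deduced convergence when the latter has support of zero area. Our setting allows positive area, and we handle it with a variant of an averaging argument from Carleson's proof of Mergelyan's theorem \cite{Carleson}. Since we need its conclusion only almost everywhere, it reduces to a few lines based on Tonelli's theorem. What this note contributes is the direct determinant bound and the resulting proof; the theorem itself is not new.

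Section \ref{loc} collects the norm bounds that keep the eigenvalues in a fixed disk. In Section \ref{spec} we state and prove Theorem \ref{main}. Section \ref{ex} illustrates the role of the hypotheses by three examples.

We close the introduction with some notation. For $n\in\mathbb N^k$, the range $j=e,\ldots,n$ consists of the $j\in\mathbb Z^k$ with $1\le j_t\le n_t$ for every $t$, in lexicographic order, and $n\to\infty$ stands for $\min_tn_t\to\infty$. The Euclidean norm of vectors and the spectral norm of matrices are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and $\|f\|_{L^\infty}:=\operatorname{ess\,sup}\|f(x)\|$. Functions on $I_k$ are extended $2\pi$-periodically in each variable, so that translations preserve $m$. We abbreviate $A-zI$ to $A-z$.

\section{Norm bounds and eigenvalue localization for $T_n^{-1}(g)T_n(f)$}\label{loc}

The hypotheses of the theorem involve two subsets of $\mathbb C$, defined as in \cite{DGMSS}. Below, $\Coh[X]$ is the convex hull of $X$, and $W(B):=\{v^*Bv:\|v\|=1\}$ is the numerical range of $B\in\mathcal M_s$.

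\begin{Definition}
Let $f:I_k\to\mathcal M_s$ be measurable, with measurable eigenvalue functions $\lambda_1(f),\ldots,\lambda_s(f)$.
\begin{itemize}
\item The \emph{essential range} $\ER(f)$ is the union of the essential ranges of the functions $\lambda_j(f)$, that is, of the supports of the images of $m$ under these functions.
\item The \emph{essential numerical range} $\ENR(f)$ is the set of $z\in\mathbb C$ such that, for every open disk $D$ centered at $z$, the set $\{x:W(f(x))\cap D\ne\emptyset\}$ has positive measure.
\end{itemize}
\end{Definition}

The following bounds are known (see \cite{ST,DGMSS}); we include the proof.

\begin{Lemma}\label{bounds}
Let $f,g\in L^\infty(k,s)$ with $0\notin\Coh[\ENR(g)]$. There is $d>0$ such that $\|g^{-1}(x)\|\le1/d$ a.e.\ and $\|T_n^{-1}(g)\|\le1/d$ for all $n$. Moreover, with $C:=\|f\|_{L^\infty}/d$,
\[
\|g^{-1}f\|_{L^\infty}\le C,\qquad\|T_n^{-1}(g)T_n(f)\|\le C\quad\mbox{for all }n.
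\]
\end{Lemma}
\begin{proof}
The complement of $\ENR(g)$ is a union of open disks, each of which meets $W(g(x))$ only for $x$ in a null set. Countably many of these disks suffice. Hence $\ENR(g)$ is closed and contains $W(g(x))$ for a.e.\ $x$. It is also bounded, so its convex hull is compact and can be strictly separated from $0$ by a line. Thus there are $d>0$ and $\omega\in\mathbb C$, $|\omega|=1$, such that for a.e.\ $x$
\begin{equation}\label{coercive}
{\rm Re}\,(\omega\,v^*g(x)v)\ge d\|v\|^2\quad\mbox{for all }v\in\mathbb C^s.
\end{equation}
For $u=[u_j]_{j=e}^n$ with $u_j\in\mathbb C^s$, put $p_u(x):=\sum_ju_j\ee^{\ii\langle j,x\rangle}$. Then
\[
\int\|p_u\|^2\,dm=\|u\|^2,\qquad u^*T_n(\phi)w=\int p_u^*\,\phi\,p_w\,dm\quad(\phi\in L^\infty(k,s)).
\]
It follows that $\|T_n(f)\|\le\|f\|_{L^\infty}$ and ${\rm Re}\,(\omega\,u^*T_n(g)u)\ge d\|u\|^2$. By the Cauchy--Schwarz inequality, the latter bound and \eqref{coercive} give $\|T_n(g)u\|\ge d\|u\|$ and $\|g(x)v\|\ge d\|v\|$. All the claims follow.
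\end{proof}

\section{Spectral distribution of $\{T_n^{-1}(g)T_n(f)\}_{n\in\mathbb N^k}$}\label{spec}

We first recall the notion of spectral distribution and the facts on potentials that we use. The theorem comes next, followed by three auxiliary results and by its proof.

\begin{Definition}\label{distribution}
Let $A_n$ be a matrix of order $s\widehat n$ for each $n\in\mathbb N^k$, and let $h:I_k\to\mathcal M_s$ be measurable. Define probability measures $\mu_n$ and $\nu$ on $\mathbb C$ by
\[
\int F\,d\mu_n:=\frac1{s\widehat n}\sum_{j=1}^{s\widehat n}F(\lambda_j(A_n)),\qquad
\int F\,d\nu:=\frac1s\int_{I_k}\sum_{j=1}^sF(\lambda_j(h(x)))\,dm(x).
\]
We write $\{A_n\}_{n\in\mathbb N^k}\sim_\lambda(h,I_k)$ if $\int F\,d\mu_n\to\int F\,d\nu$ as $n\to\infty$, for every continuous $F$ with compact support.
\end{Definition}

Observe that $\supp\nu=\ER(h)$. In particular, the eigenvalues of $h(x)$ belong to $\ER(h)$ for a.e.\ $x$.

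The logarithmic potential of a compactly supported probability measure $\mu$ on $\mathbb C$ is
\[
U_\mu(z):=\int\log|\lambda-z|\,d\mu(\lambda)\in[-\infty,\infty).
\]
We need the following standard facts; see \cite[Chapters 2 and 3]{Ransford}.
\begin{itemize}
\item[$\boldsymbol{(p_1)}$] $U_\mu$ is locally integrable, subharmonic on $\mathbb C$ and harmonic off $\supp\mu$, and $\Delta U_\mu=2\pi\mu$ in the sense of distributions.
\item[$\boldsymbol{(p_2)}$] The mean of $U_\mu$ over the circle with center $z$ and radius $r>0$ equals $\int\log\max(|\lambda-z|,r)\,d\mu(\lambda)$.
\item[$\boldsymbol{(p_3)}$] A subharmonic function that attains its maximum on a connected open set is constant on that set.
\end{itemize}

\begin{Theorem}\label{main}
{\rm\cite{DGMSS}} Assume that $f,g\in L^\infty(k,s)$ and $0\notin\Coh[\ENR(g)]$, and set $h:=g^{-1}f$. If the interior of $\ER(h)$ is empty and $\mathbb C\setminus\ER(h)$ is connected, then $\{T_n^{-1}(g)T_n(f)\}_{n\in\mathbb N^k}\sim_\lambda(h,I_k)$.
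\end{Theorem}

From now on, $f,g,d,C$ are as in Lemma \ref{bounds}, $h:=g^{-1}f$, $A_n:=T_n^{-1}(g)T_n(f)$, and $\mu_n,\nu$ are as in Definition \ref{distribution}. All these measures are supported in the disk $|z|\le C$. Consider the $s\widehat n\times s$ matrices
\[
V_n(x):=\frac1{\sqrt{\widehat n}}\bigl[\ee^{-\ii\langle j,x\rangle}I\bigr]_{j=e}^n,\qquad R_n(x):=A_nV_n(x)-V_n(x)h(x),
\]
where $I$ is the identity of order $s$. The columns of $V_n(x)$ are the Fourier vectors of frequency $x$.

\begin{Proposition}\label{fourier}
As $n\to\infty$, we have $\varepsilon_n:=\int\|R_n(x)\|\,dm(x)\to0$.
\end{Proposition}
\begin{proof}
For $\phi\in L^\infty(k,s)$, let $E_n^\phi(x):=T_n(\phi)V_n(x)-V_n(x)\phi(x)$. Its $i$-th block is
\[
\frac{\ee^{-\ii\langle i,x\rangle}}{\sqrt{\widehat n}}\Bigl(\,\sum_{j=e}^n\widehat\phi_{i-j}\,\ee^{\ii\langle i-j,x\rangle}-\phi(x)\Bigr),
\]
and the sum in parentheses is a partial Fourier sum of $\phi$. A given frequency $\ell\in\mathbb Z^k$ occurs in this sum for exactly $\prod_t\max(n_t-|\ell_t|,0)$ of the $\widehat n$ indices $i$. By Parseval's identity,
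\[
\int\|E_n^\phi\|_F^2\,dm=\sum_{\ell\in\mathbb Z^k}\|\widehat\phi_\ell\|_F^2\,\Bigl(1-\prod_{t=1}^k\max\Bigl(1-\frac{|\ell_t|}{n_t},0\Bigr)\Bigr).
\]
This tends to $0$ by dominated convergence, because $\sum_\ell\|\widehat\phi_\ell\|_F^2<\infty$. Since $gh=f$,
\[
T_n(g)R_n=T_n(f)V_n-T_n(g)V_nh=E_n^f-E_n^gh.
\]
Lemma \ref{bounds} now gives $\|R_n\|\le(\|E_n^f\|_F+C\|E_n^g\|_F)/d$ a.e., and the claim follows.
\end{proof}

\begin{Proposition}\label{hadamard}
For every $n$ and every $z\notin\ER(h)$,
\begin{equation}\label{key}
U_{\mu_n}(z)\le U_\nu(z)+c(z)\,\varepsilon_n,\qquad\mbox{where}\quad c(z):=\frac{(C+|z|)^{s-1}}{\dist(z,\ER(h))^s}.
\end{equation}
\end{Proposition}
\begin{proof}
For a.e.\ $x$, we have $|\det(h(x)-z)|\ge\dist(z,\ER(h))^s$ and $\|h(x)-z\|\le C+|z|$. The modulus of a determinant is the product of the singular values, so $\|(h(x)-z)^{-1}\|\le c(z)$ a.e.

Given $x$, define the shifted grid $y_j:=x+2\pi(j_1/n_1,\ldots,j_k/n_k)$, $j=e,\ldots,n$. Let $Q$ be the square matrix with block columns $V_n(y_j)$, and let $D$ be the block diagonal matrix with blocks $h(y_j)-z$. By the orthogonality of the discrete Fourier basis, $Q$ is unitary. For a.e.\ $x$, the matrix $D$ is invertible and the $j$-th block column of $(A_n-z)QD^{-1}$ is
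\[
V_n(y_j)+R_n(y_j)\,(h(y_j)-z)^{-1}.
\]
Each of its $s$ columns has norm at most $1+c(z)\|R_n(y_j)\|$. By Hadamard's inequality, $|\det((A_n-z)QD^{-1})|$ is at most the product of the norms of all the columns. Taking logarithms and using $\log(1+t)\le t$, we get
\[
\log|\det(A_n-z)|\le\sum_{j=e}^n\Bigl(\log|\det(h(y_j)-z)|+s\,c(z)\|R_n(y_j)\|\Bigr).
\]
The left-hand side equals $s\widehat n\,U_{\mu_n}(z)$ and does not depend on $x$. By translation invariance, each of the $\widehat n$ summands has integral $sU_\nu(z)+s\,c(z)\varepsilon_n$ with respect to $dm(x)$. Integrating and dividing by $s\widehat n$ gives \eqref{key}.
\end{proof}

The topological hypotheses enter only through the next lemma, which concerns arbitrary measures. The second step of its proof is the variant of Carleson's argument mentioned in Section \ref{sec1}.

\begin{Lemma}\label{unique}
Let $\mu,\nu$ be compactly supported probability measures on $\mathbb C$. Suppose that $\supp\nu$ has empty interior and that $\Omega:=\mathbb C\setminus\supp\nu$ is connected. If $U_\mu\le U_\nu$ on $\Omega$, then $\mu=\nu$.
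\end{Lemma}
\begin{proof}
\emph{Step 1: the potentials agree on $\Omega$.} The function $v:=U_\mu-U_\nu$ is subharmonic and nonpositive on $\Omega$. By $\boldsymbol{(p_2)}$, its mean over a large circle $|z|=r$ is $\log r-\log r=0$. Hence $v$ vanishes at some point of $\Omega$, and $v\equiv0$ on $\Omega$ by $\boldsymbol{(p_3)}$.

\emph{Step 2: the potentials agree a.e.\ in $\mathbb C$.} Let $\tau:=\mu+\nu$. By Tonelli's theorem, $J(z):=\int|\lambda-z|^{-1/2}\,d\tau(\lambda)$ is locally integrable, hence finite a.e. Fix $z$ with $J(z)<\infty$. Both potentials are then finite at $z$.

For each $r>0$ there is $w\in\Omega$ with $|w-z|=r$. Otherwise $\Omega$, being connected and unbounded, would lie outside this circle, and $\supp\nu$ would contain a disk. For $\lambda\ne z$ and $t:=r/|\lambda-z|$, the triangle inequality gives
\[
|1-t|\le\frac{|\lambda-w|}{|\lambda-z|}\le1+t.
\]
Put $\psi(t):=\log(1+t)+\bigl|\log|1-t|\bigr|$. Since $v(w)=0$,
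\[
|v(z)|=|v(w)-v(z)|\le\int\Bigl|\log\frac{|\lambda-w|}{|\lambda-z|}\Bigr|\,d\tau(\lambda)\le\int\psi\Bigl(\frac r{|\lambda-z|}\Bigr)\,d\tau(\lambda).
\]
The two ends of this chain do not involve $w$. We integrate them against $r^{-3/2}\,dr$ and use Tonelli's theorem:
\[
\int_0^\infty|v(z)|\,\frac{dr}{r^{3/2}}\le J(z)\int_0^\infty\psi(t)\,\frac{dt}{t^{3/2}}.
\]
The right-hand side is finite, since $\psi(t)=O(t)$ at $0$ and $\psi$ grows only logarithmically at $1$ and at $\infty$. The left-hand side is infinite unless $v(z)=0$. Therefore $U_\mu=U_\nu$ a.e., and taking Laplacians gives $\mu=\nu$ by $\boldsymbol{(p_1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The probability measures on the disk $|z|\le C$ form a weakly sequentially compact set. It therefore suffices to show that $\mu=\nu$ whenever $\mu$ is the weak limit of $\mu_n$ along some sequence of multi-indices $n\to\infty$.

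Fix $z\notin\ER(h)$ and $0<r<\dist(z,\ER(h))$. On the circle with center $z$ and radius $r$, the function $c$ is bounded by a constant $c_0$. Averaging \eqref{key} over this circle and using $\boldsymbol{(p_2)}$, we obtain
\[
\int\log\max(|\lambda-z|,r)\,d\mu_n(\lambda)\le\int\log\max(|\lambda-z|,r)\,d\nu(\lambda)+c_0\varepsilon_n=U_\nu(z)+c_0\varepsilon_n.
\]
The integrand is continuous, and $\varepsilon_n\to0$ by Proposition \ref{fourier}. In the limit,
\begin{equation}\label{limit}
U_\mu(z)\le\int\log\max(|\lambda-z|,r)\,d\mu(\lambda)\le U_\nu(z).
\end{equation}
Since $\supp\nu=\ER(h)$, Lemma \ref{unique} yields $\mu=\nu$.
\end{proof}

\begin{Remark}
Inequality \eqref{limit} was proved without the topological hypotheses. If these are dropped, Step 1 of Lemma \ref{unique} still applies to the unbounded component of $\mathbb C\setminus\ER(h)$. There $U_\mu$ equals $U_\nu$ and is harmonic, so no limit measure $\mu$ has mass in that component. For the matrices $A_n$, this recovers the weak clustering conclusion of the criterion of \cite{DNS}, as stated in \cite[Theorem 3]{DGMSS}.
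\end{Remark}

\section{Some examples}\label{ex}

The following cases show what the two steps of Lemma \ref{unique} are needed for.

\begin{Case}
In the first experiment of \cite{DGMSS}, $k=1$, $s=2$, and $f(x),g(x)$ are obtained by conjugating
\[
\begin{pmatrix}2+\ii+\cos x&0\\1&5+r\ee^{\ii x}\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&5+r\ee^{\ii x}\end{pmatrix}
\]
with the same rotation matrix. For $0<r<5$, inequality \eqref{coercive} holds with $\omega=1$ and $d=\min(1,5-r)$. The set $\ER(h)$ consists of the point $1$ and the segment from $1+\ii$ to $3+\ii$. It has zero area, so Step 1 already gives $U_\mu=U_\nu$ a.e.
\end{Case}

\begin{Case}
Let $k=2$, $s=1$, and let $\gamma$ be a real function whose essential range is a Cantor set $E$ of positive length. Take any $g$ as in Lemma \ref{bounds} and $f:=gh$, with $h(x):=\gamma(x_1)+\ii x_2$. Then $\ER(h)=E+\ii[-\pi,\pi]$ has empty interior and connected complement, so Theorem \ref{main} applies. Here the area is positive, and Step 2 is what carries the equality of the potentials onto $\ER(h)$.
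\end{Case}

\begin{Case}
Let $k=s=1$, $f(x)=\ee^{\ii x}$ and $g=1$. Then $A_n$ is nilpotent, so every $\mu_n$ is the unit mass at $0$, whereas $\nu$ is uniform on the unit circle. We have $U_{\mu_n}(z)=\log|z|$ and $U_\nu(z)=\log\max(|z|,1)$. Inequality \eqref{limit} is an equality outside the circle and is strict inside it. Thus the connectedness used in Step 1 cannot be omitted from the theorem.
\end{Case}

To sum up, the Toeplitz structure is needed only for the norm bounds and for one application of Parseval's identity. After that, Hadamard's inequality bounds the characteristic polynomial from above, and the topology of $\ER(h)$ determines the limit.

\begin{thebibliography}{99}\small

\bibitem{Barbarino} G. Barbarino, \emph{Normal form for GLT sequences}, arXiv:1805.08708 (2018).

\bibitem{Carleson} L. Carleson, \emph{Mergelyan's theorem on uniform polynomial approximation}, Math. Scand. 15 (1964), 167--175.

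\bibitem{DGMSS} M. Donatelli, C. Garoni, M. Mazza, S. Serra-Capizzano, D. Sesana, \emph{Spectral behavior of preconditioned non-Hermitian multilevel block Toeplitz matrices with matrix-valued symbol}, arXiv:1404.7101 (2014).

\bibitem{DNS} M. Donatelli, M. Neytcheva, S. Serra-Capizzano, \emph{Canonical eigenvalue distribution of multilevel block Toeplitz sequences with non-Hermitian symbols}, Oper. Theory Adv. Appl. 221 (2012), 269--291.

\bibitem{Hirschman} I. I. Hirschman, Jr., \emph{The spectra of certain Toeplitz matrices}, Illinois J. Math. 11 (1967), 145--159.

\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{GLT} S. Serra-Capizzano, \emph{The GLT class as a generalized Fourier analysis and applications}, Linear Algebra Appl. 419 (2006), 180--233.

\bibitem{ST} S. Serra-Capizzano, P. Tilli, \emph{Extreme singular values and eigenvalues of non-Hermitian block Toeplitz matrices}, J. Comput. Appl. Math. 108 (1999), 113--130.

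\bibitem{Shapiro} B. Shapiro, \emph{The enigma of locally Toeplitz matrices. I. Discrete Schr\"odinger operators with complex potential}, arXiv:2611.09301 (2026).

\bibitem{Tilli} P. Tilli, \emph{Some results on complex Toeplitz eigenvalues}, J. Math. Anal. Appl. 239 (1999), 390--401.

\bibitem{Tyrt} E. E. Tyrtyshnikov, \emph{A unifying approach to some old and new theorems on distribution and clustering}, Linear Algebra Appl. 232 (1996), 1--43.

\bibitem{Widom} H. Widom, \emph{Eigenvalue distribution of nonselfadjoint Toeplitz matrices and the asymptotics of Toeplitz determinants in the case of nonvanishing index}, Oper. Theory Adv. Appl. 48 (1990), 387--421.

\end{thebibliography}

\end{document}
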